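# Nearly Logarithmic Regret with an Infinite Set of Models in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner acts in an unknown environment without resets. It holds a countable list of state-representation functions, at least one of which is Markov. The IBLB algorithm of Nguyen, Maillard, Ryabko and Ortner has regret of order $T^{2/3}$ in this setting, and order $\sqrt T$ is known for finite lists. We show that the expected regret can be brought arbitrarily close to logarithmic. For any regularly growing function $B$ with $\log T\ll B(T)\leqslant\sqrt T$, our algorithm has expected regret at most $B(T)$ plus a constant in every such environment. The same algorithm has worst-case regret $\tilde O(T/B(T))$. Nothing is assumed about the non-Markov models. We also prove that $O(\log T)$ is unattainable, and that the trade-off between the two bounds is optimal up to logarithmic factors.

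## 1 Introduction

**Motivation.** Algorithms for Markov decision processes (MDPs) take the state as given. Often the learner has only a list $\phi_1,\phi_2,\ldots$ of candidate ways to compute a state from the history. Nguyen et al. [NMRO13, Theorem 1] proved that if $\phi_j$ yields an MDP with $S$ states, $A$ actions and diameter $D$, then their algorithm IBLB has, with high probability, regret

$$\tilde O\big(DS\sqrt A\,T^{2/3}\big)+O\big(2^{\sqrt j}\big).$$

When the state is given, much more is possible. The regret is then of order $\sqrt T$ in the worst case, and its expectation is $O(\log T)$ in each fixed MDP [JOA10].

It is not clear that anything like the second guarantee survives when the state must be selected. A non-Markov model may recommend a bad action so rarely that the loss is hidden by the noise in the rewards. For this reason, black-box selection among learning algorithms can cost $\Omega(\sqrt T/\log T)$ even if one of them has no regret [PPA+20]. We get past this barrier by letting every model mark the time steps on which the other models are checked.

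**Contributions.** We propose the algorithm BMS (Budgeted Model Selection) and prove the following.

1. Its expected regret in each environment is at most $B(T)+T_0$. The user chooses $B$, for instance $B(T)=\log T\log\log T$. The constant $T_0$ does not depend on the non-Markov models.
2. Its regret is also $\tilde O(jD^2S^2A\,T/B(T))$, with no additive term. For $B(T)=\sqrt T$ this lowers the worst-case exponent of IBLB from $2/3$ to $1/2$.
3. No algorithm has regret $O(\log T)$ in every environment. Moreover, a worst-case bound of order $T/B(T)$ rules out every fixed-environment rate that is $o(B(T))$.

**Related work.** The problem was introduced for finite lists in [MMR11]. For such lists, regret $\tilde O(\sqrt T)$ was obtained in [MNOR13], extended to approximate models in [OMR14], and sharpened in [OPL+19]. Model selection by regret balancing [PDGB20, MW24] also gives bounds of this order. Model selection can be cheaper when the wrong models are separated from the truth [GCR21]. Without such an assumption we know of no earlier bound below $\sqrt T$ for our problem, even with two models. Lattimore et al. [LHS13] bound the number of $\varepsilon$-suboptimal steps under discounting, for a given finite or compact class of environments. Our lists specify no dynamics, and the law of the observations is arbitrary.

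Our algorithm borrows several ideas. An optimistic table lowered only after enough evidence comes from Delayed Q-learning [SLW+06], and optimism over a class at each history appears in [SH12]. We use the replacing traces of [SS96]. Checking residuals on many overlapping sets is in the spirit of multicalibration [HKRR18]. The outer loop combines reward tests as in [MMR11, MNOR13] with unequal penalties as in [Lat15].

Our lower bounds have analogues for bandits with unknown reward range or tails [HS23, ANKJ21] and for non-communicating MDPs [FPL18].

## 2 Preliminaries

**Agent-Environment setup.** At step $t=1,2,\ldots$ the learner knows the history $h_t$ of all past observations, actions and rewards. It picks $a_t$ from a set $\mathcal A$ of size $A$, and receives a reward $r_t\in[0,1]$ and a new observation. Their law may depend on all of $(h_t,a_t)$.

**State representation functions (models).** A model $\phi_i$ maps histories to a known set $\mathcal S_i$ of finite size $S_i$. It is *Markov* if, given $(h_t,a_t)$, the reward and the next state are drawn as in a fixed MDP $M(\phi_i)$ at the pair $(\phi_i(h_t),a_t)$.

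As in [NMRO13], we include in this term the requirement that $M(\phi_i)$ has finite *diameter*. The diameter is the maximum, over ordered pairs of distinct states, of the least expected time to travel from one to the other. We take $S_i\geqslant2$, so that diameters are at least 1. (A one-state model can be replaced by the parity of $t$.)

### 2.1 Problem description

The learner is given a finite or countable set $\Phi=\{\phi_1,\phi_2,\ldots\}$. Fix any Markov model $\phi_j\in\Phi$. Write $s_t=\phi_j(h_t)$ and $S=S_j$, and let $D$ and $\rho^\star$ be the diameter and optimal average reward of $M(\phi_j)$. The regret is

$$\Delta(\phi_j,T):=T\rho^\star-\sum_{t=1}^Tr_t .$$

**Gaps.** Let $r(s,a)$ be the mean reward in $M(\phi_j)$, and let $Pf(s,a)$ be the mean of $f$ at the next state. For an integer $m\geqslant1$ put $\gamma=1-1/m$. The normalized optimal discounted values lie in $[0,1]$ and satisfy

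$$Q^\star_m=r/m+\gamma PV^\star_m,\qquad V_m^\star(s)=\max_aQ_m^\star(s,a).$$

Define $d_m(s,a):=m\big(V^\star_m(s)-Q^\star_m(s,a)\big)\geqslant 0$.

Blackwell [Bla62] showed that one stationary policy is optimal for all $\gamma$ close to 1, and that its unnormalized value has the form $\rho^\star/(1-\gamma)+u(s)+o(1)$. Hence, as $m\to\infty$,

$$d_m(s,a)\to d(s,a):=\rho^\star+u(s)-r(s,a)-Pu(s,a)\geqslant0. \tag{1}$$

In particular $u(s)\geqslant Pu(s,a)-1$. Applying this along a fastest policy from $s$ to $s'$ gives $u(s')-u(s)\leqslant D$. By the definition of $d$,

$$\rho^\star-r_t=d(s_t,a_t)+u(s_{t+1})-u(s_t)+\xi_t, \tag{2}$$

where $\xi_t:=(r+Pu)(s_t,a_t)-r_t-u(s_{t+1})$. The $\xi_t$ are martingale differences with conditional range of length at most $D+1\leqslant2D$.

Let $\kappa$ be the least integer with $\kappa\geqslant\max\{j,SA,D\}$ and

$$d_m(s,a)\geqslant\max\{d(s,a)/2,\ 1/m\}\qquad\text{whenever } m\geqslant\kappa\text{ and }d(s,a)>0. \tag{3}$$

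By (1), $\kappa$ is finite. It depends only on $j$ and $M(\phi_j)$, and the learner does not know it. If the transitions do not depend on the action, then $d_m=d$, and (3) only asks that $1/\kappa$ be at most the smallest positive gap.

**Budgets.** A *budget* is a nondecreasing function $B$ on the positive integers with $1\leqslant B(T)\leqslant T$ such that, for all large $T$,

- $B(T)/\log T$ is nondecreasing and unbounded;
- $B(T)/\sqrt T$ is nonincreasing.

We write $c_B$ for constants that depend only on $B$.

## 3 Algorithms

BMS uses two subroutines, which we describe first.

### 3.1 The UCRL2 algorithm

We need only the following guarantee [JOA10, Theorem 2]. Start UCRL2 with parameter $\delta'$ in any state of an MDP with $S$ states, $A$ actions and diameter $D$. For each $v>1$, with probability at least $1-\delta'$, its regret after $v$ steps is at most

$$34DS\sqrt{Av\log(v/\delta')}. \tag{4}$$

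### 3.2 The TQ algorithm

TQ (Traced Q-learning) has an integer parameter $m\geqslant 1$ and a real parameter $L\geqslant1$. It sets

$$\gamma:=1-1/m,\qquad \eta:=1/(6m^3),\qquad \theta:=L/\eta .$$

It keeps one table $Q$ for several models at once, indexed by the *entries*

$$\mathcal X:=\{(i,s,a): i\leqslant m,\ S_iA\leqslant m,\ s\in\mathcal S_i,\ a\in\mathcal A\}.$$

Thus $|\mathcal X|\leqslant m^2$. If $\mathcal X$ is empty, TQ acts arbitrarily. Otherwise the current table gives each history $h$ the value

$$V(h):=\max\{Q(i,s,a):(i,s,a)\in\mathcal X,\ s=\phi_i(h)\}.$$

**Algorithm 1: TQ$(m,L)$**

Initialize $Q(x):=1$, $\lambda(z):=0$ and $G(x,z):=0$ for all $x,z\in\mathcal X$. At each step $t$ at which TQ is asked to act:

1. Choose an entry $x=(i,\phi_i(h_t),a)$ with $Q(x)=V(h_t)$, and play $a_t:=a$.
2. For each $z=(i',s',a')\in\mathcal X$, set $\lambda(z):=1$ if $(s',a')=(\phi_{i'}(h_t),a_t)$. Otherwise set $\lambda(z):=\gamma\lambda(z)$.
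3. Observe $r_t$ and $h_{t+1}$, and compute the residual $e_t:=Q(x)-r_t/m-\gamma V(h_{t+1})$.
4. For each $z\in\mathcal X$, add $\lambda(z)(e_t-2\eta)$ to $G(x,z)$.
5. If $G(x,z)\geqslant\theta$ for some $z$, lower $Q(x)$ by $\eta$ and reset $G(x,\cdot):=0$.

Two features matter. First, the residual uses the largest next value over *all* models. Second, each entry $x$ is checked separately against every trace $\lambda(z)$. If $z$ is a suboptimal pair of the Markov model, its trace concentrates on the steps that follow this mistake, however rare they are.

### 3.3 The BMS algorithm

**Algorithm description.** The inputs are $\Phi$, a budget $B$ and $\delta\in(0,1)$. Episode $k=1,2,\ldots$ consists of the steps $t$ with $2^{k-1}\leqslant B(t)<2^k$. Empty episodes are skipped, and each episode starts afresh. For an episode $k$ with first step $t_0$ and last step $n$, put

$$b:=2^{k-2},\qquad L:=\log(3n/\delta),\qquad m:=\max\Big\{1,\Big\lfloor\big(\tfrac{b}{420L}\big)^{1/10}\Big\rfloor\Big\}.$$

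Then $2b\leqslant B(t)<4b$ throughout the episode, and $m\leqslant n\leqslant e^L$.

An episode is divided into *runs*, each controlled by one *candidate*. A candidate $c$ has an allowance $\beta_c\geqslant1$, a slack $\sigma_c$ and a bonus $\omega_c$.

- The *leader* is TQ$(m,L)$, which keeps its variables from one run to the next. It has
$$\beta_c=b+Lt_0/b,\qquad\sigma_c=L/b,\qquad\omega_c=3\sigma_c.$$
- The *challenger* $(i,q)$, for an integer $0\leqslant q\leqslant\log_2n$, is UCRL2 on $\phi_i$ with $\delta'=e^{-6L}$, restarted in every run. With $w_i:=1/(2i\log_2^2(2i))$, it has
$$\beta_c=\frac{w_ib}{48L^2},\qquad\sigma_c=2^{-q},\qquad\omega_c=0.$$
Only the finitely many challengers with $\beta_c\geqslant1$ take part.

**Algorithm 2: one episode of BMS**

Give every candidate the index $I_c:=+\infty$. Repeat the following until step $n$ has been played, cutting the last run short if necessary.

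1. Choose a remaining candidate $c$ of largest index. If none remains, act arbitrarily until the episode ends.
2. If this is the first run of $c$, play it for one step. Otherwise play it for twice the length of its previous run, subject to the following test. If the first $v$ steps of the run satisfy
$$\sum(\widehat r_c-r_t)>3\beta_c+2\sigma_cv, \tag{5}$$
stop the run and discard $c$.
3. If $c$ was not discarded, let $\ell$ be the length of the run and $\widehat r_c$ its average reward. Set
$$I_c:=\widehat r_c+\beta_c/\ell-2\sigma_c+\omega_c .$$

## 4 Performance bounds

Let $t_\star$ be the least time such that all $t\geqslant t_\star$ satisfy

$$B(t)\geqslant1680\,\kappa^{10}\log(3t/\delta)\qquad\text{and}\qquad t\log t\geqslant2D^2B(t)^2. \tag{6}$$

Let $T_0:=\max\{t:B(t)\leqslant2B(t_\star)\}$. Both numbers are finite for every budget.

**Theorem 1.** *For every budget $B$ and every Markov model $\phi_j\in\Phi$, BMS has the following guarantees.*

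*(a) For all $T$,*

$$\mathbb E\,\Delta(\phi_j,T)\leqslant B(T)+T_0+1.$$

*Moreover, for each $T$, with probability at least $1-\delta$,*

$$\Delta(\phi_j,T)\leqslant B(T)+T_0+D\sqrt{2T\log(2/\delta)}.$$

*(b) With probability at least $1-\delta$, for all $T$,*

$$\Delta(\phi_j,T)\leqslant c_B\,j\log^2(2j)\,D^2S^2A\,\frac{T}{B(T)}\,\log^3\frac{3T}\delta .$$

*The same bound holds for the expected regret.*

**Remark.** The square-root term in (a) accounts for random fluctuations of the rewards, to which an optimal policy is also exposed. Some choices of $B$ give the following rates.

| Budget (for large $T$) | Expected regret in a fixed environment | Worst-case regret |
|---|---|---|
| $\log T\log\log T$ | $\log T\log\log T+O(1)$ | trivial bound only |
| $T^{1/3}$ | $T^{1/3}+O(1)$ | $\tilde O(T^{2/3})$ |
| $\sqrt T$ | $\sqrt T+O(1)$ | $\tilde O(\sqrt T)$ |

For $B(T)=T^\alpha$ with fixed $0<\alpha<1/2$, the term $T_0$ is polynomial in $\kappa$ and $\log(1/\delta)$. Neither bound involves the sizes of the other models. The factor $jD^2S^2A$ in (b) is larger than the factor $DS\sqrt A$ of IBLB, but the term $2^{\sqrt j}$ is gone.

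**Optimality.** The dependence on $T$ cannot be substantially improved.

**Theorem 2.** *There is a countable set $\Phi$ of two-state models, with two actions, such that every Markov model in $\Phi$ has diameter 1 and the following holds for every algorithm. Only environments with a Markov model in $\Phi$ are considered.*

*(a) If, for some $\alpha<1$, the expected regret is $O(T^\alpha)$ in every environment, then $\mathbb E\Delta/\log T\to\infty$ in some environment. In particular, no algorithm has expected regret $O(\log T)$ in every environment.*

*(b) Let $B(T)\to\infty$. Suppose there are constants $C_j$ such that $\mathbb E\Delta(\phi_j,T)\leqslant C_jT/B(T)$ for all $T$ whenever $\phi_j$ is Markov. Then for every positive $B'=o(B)$, some environment has $\limsup_T\mathbb E\Delta/B'(T)=\infty$.*

*Proof.* The actions are *work* and *switch*, and observations are nonnegative integers. Model $\phi_i$ has states 0 and 1 and starts in 0. Switching flips its state. Working sets its state to 0 if the next observation is at least $i$, and otherwise leaves it unchanged.

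Take any sequence $1/8\geqslant\varepsilon_1>\varepsilon_2>\cdots$ tending to 0. Let the observations be i.i.d. with $\Pr(o\geqslant i)=\varepsilon_i$. In environment $\mathcal E_0$, switching pays 0 and working pays an independent Bernoulli$(1/2)$ reward. Environment $\mathcal E_i$ differs only in that working has mean $1/2+2\varepsilon_i$ when $\phi_i$ is in state 1. The model $\phi_i$ is Markov in both.

Fix $i$ and $T$, and write $\varepsilon=\varepsilon_i$. Let $\Delta_0$ and $\Delta_i$ be the expected regrets in the two environments. Among the first $T$ steps, let $W$ count the switches and $N$ the work steps in state 1 of $\phi_i$. Put $F:=\{N+W\leqslant T/2\}$.

In $\mathcal E_0$ we have $\Delta_0=\mathbb E_0W/2$. Each drop from state 1 needs its own earlier switch, so $\varepsilon\,\mathbb E_0N\leqslant\mathbb E_0W$. Therefore $\mathbb E_0(N+W)\leqslant9\Delta_0/(4\varepsilon)$, and Markov's inequality gives

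$$\Delta_0\geqslant\tfrac29\,\varepsilon T\,\mathbb P_0(F^c).$$

In $\mathcal E_i$ the optimality equation is solved by $\rho^\star=(1/2+2\varepsilon)/(1+\varepsilon)$, $u(0)=0$ and $u(1)=\rho^\star$. Working in state 0 has gap $\rho^\star-1/2\geqslant\varepsilon$. Summing (2) from the initial state 0 gives

$$\Delta_i\geqslant\varepsilon\,\mathbb E_i(T-N-W)\geqslant\tfrac12\,\varepsilon T\,\mathbb P_i(F).$$

By the chain rule, the laws of the first $T$ steps satisfy

$$\mathrm{KL}(\mathbb P_0,\mathbb P_i)=-\tfrac12\log(1-16\varepsilon^2)\,\mathbb E_0N\leqslant11\varepsilon^2\,\mathbb E_0N\leqslant22\varepsilon\Delta_0 .$$

The Bretagnolle–Huber inequality $\mathbb P_0(F^c)+\mathbb P_i(F)\geqslant\frac12e^{-\mathrm{KL}(\mathbb P_0,\mathbb P_i)}$ [LS20, Theorem 14.2] now yields

$$\Delta_0+\Delta_i\geqslant\frac{\varepsilon_iT}{9}\exp(-22\varepsilon_i\Delta_0). \tag{7}$$

For (a), take $\varepsilon_i=1/(8i)$. The left side of (7) is $O(T^\alpha)$, so $\liminf_T\Delta_0/\log T\geqslant(1-\alpha)/(22\varepsilon_i)$. This holds for every $i$.

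For (b), we may assume $C_i\geqslant1$. Choose $T_1<T_2<\cdots$ growing so fast that $B(T_i)\geqslant iC_iB'(T_i)$ and the numbers $\varepsilon_i:=54C_i/B(T_i)$ form a sequence as above. At $T=T_i$ the left side of (7) is at most $\varepsilon_iT_i/27$. Hence $\Delta_0\geqslant1/(22\varepsilon_i)\geqslant iB'(T_i)/1188$ at that time. □

**The additive term.** For polylogarithmic budgets, $T_0$ is superpolynomial in $D$. An argument in the style of [FPL18] shows that this is unavoidable.

Take two models: the parity of $t$, and the last observation, which is 0 or 1 and initially 0. In the first environment the observation is always 0 and the rewards are those of $\mathcal E_0$. In the second, a switch in state 0 leads to state 1 with probability $1/D$, where $D\geqslant2$. In state 1, working pays 1 and stays, while switching returns to 0.

By Jensen's inequality, the second environment remains in state 0 for $T$ steps with probability $\mathbb E_0(1-1/D)^W\geqslant(1-1/D)^{2\Delta_0}$. Its expected regret is thus at least $\frac T2(1-1/D)^{2\Delta_0}$. If $\Delta_0\leqslant B(T)+C$, this is at least $T/32$ for as long as $B(T)+C\leqslant D$. Taking $D$ large also shows that $O(\log T)$ is already impossible with two models.

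## 5 Proof of Theorem 1

**Overview.** We first show that, once $m\geqslant\kappa$, the gaps of the actions chosen by TQ have a bounded sum. We then bound the regret of a run in terms of the index with which it starts. In late episodes the leader's index stays at or above $\rho^\star$, which limits what the challengers can lose and gives (a). In any episode, either (b) is trivial or a challenger using $\phi_j$ keeps its index close to $\rho^\star$.

### 5.1 Performance guarantee for TQ

**Lemma 1.** *Let $L\geqslant1$ and $\kappa\leqslant m\leqslant e^L$. Suppose TQ$(m,L)$ acts during at most $2L$ runs, whose beginnings and ends are decided from the past. The actions between these runs are arbitrary. With probability at least $1-2e^{-5L}$,*

$$\sum_{t:\ \mathrm{TQ\ acts}}d(s_t,a_t)\leqslant204\,m^{10}L .$$

*Proof.* All sums below range over the steps of TQ up to an arbitrary time. Write $Q^\star,V^\star$ for $Q_m^\star,V_m^\star$. Let $\lambda_t(z)$ be the trace after line 2 at step $t$, and let $V_t$ be the function $V$ before line 5.

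While the table is nonnegative, we have $e_t\leqslant Q(x)\leqslant1$. An update requires $e_t>2\eta$, and hence $Q(x)>2\eta$. By induction, each entry remains a positive multiple of $\eta$, and so takes at most $1/\eta$ values.

*Concentration.* Put $\zeta_t:=Q^\star(s_t,a_t)-r_t/m-\gamma V^\star(s_{t+1})$. Given the past and $a_t$, it has mean zero and lies in an interval of length 1. Let the weights $\mu_t\in[0,1]$ be determined before the outcome of step $t$. By Hoeffding's lemma, $\exp\big(8\eta\sum\mu_t(\pm\zeta_t-\eta)\big)$ is a supermartingale for either sign. By Ville's maximal inequality, for either fixed sign,

$$\sum\mu_t(\pm\zeta_t-\eta)<\theta\quad\text{at all times} \tag{8}$$

except with probability $e^{-8\eta\theta}=e^{-8L}$.

For an entry $x=(j,s,a)$, let $q_x$ be the least multiple of $\eta$ with $q_x\geqslant Q^\star(s,a)$. We use (8) in two ways:

- with the plus sign and $\mu_t=\lambda_t(z)\,\mathbb I\{x\text{ is chosen at }t\text{ with }Q(x)=q_x\}$, for all entries $x$ of model $j$ and all $z\in\mathcal X$;
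- with the minus sign and $\mu_t=\lambda_t(z)$, for all entries $z$ of model $j$.

These are at most $2m^3$ inequalities, so all of them hold with probability at least $1-2e^{-5L}$. Assume that they do.

*Optimism.* We claim that $Q(j,s,a)\geqslant Q^\star(s,a)$ at all times. Consider the first update that violates this. It lowers some $x=(j,s,a)$ from the value $q_x$. Up to that update, $V_t(h)\geqslant V^\star(\phi_j(h))$ for every history $h$. So whenever $x$ was chosen with value $q_x$,

$$e_t\leqslant q_x-r_t/m-\gamma V^\star(s_{t+1})\leqslant\eta+\zeta_t .$$

The sums $G(x,\cdot)$ were zero when $Q(x)$ took the value $q_x$. The first use of (8) therefore gives $G(x,z)<\theta$ for all $z$, and the update cannot occur. This proves the claim. Consequently,

$$Y_t:=V_t(h_t)-V^\star(s_t)\qquad\text{and}\qquad Y'_t:=V_t(h_{t+1})-V^\star(s_{t+1})$$

both lie in $[0,1]$.

*Mistakes produce residuals.* Fix $z=(j,s,a)$ with $d(s,a)>0$, and write $\lambda_t=\lambda_t(z)$. Let $N$ be the number of steps of TQ so far with $(s_t,a_t)=(s,a)$. Each of them adds at most $\sum_{i\geqslant0}\gamma^i=m$ to the total trace, so

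$$\sum\lambda_t\leqslant mN. \tag{9}$$

Whichever model supplies the chosen entry, we have the identity

$$e_t=Y_t-\gamma Y_t'+d_m(s_t,a_t)/m+\zeta_t. \tag{10}$$

If $t$ and $t+1$ belong to the same run, then $\lambda_{t+1}\geqslant\gamma\lambda_t$ and $Y_{t+1}\geqslant0$ give

$$\lambda_{t+1}Y_{t+1}-\gamma\lambda_tY'_t\geqslant\gamma\lambda_t(Y_{t+1}-Y'_t)\geqslant-\eta\,\mathbb I\{\text{an entry is lowered at }t\}.$$

There are at most $m^2/\eta$ updates. In $\sum\lambda_t(Y_t-\gamma Y'_t)$, each run leaves one term $-\gamma\lambda_tY_t'\geqslant-1$ unpaired. This sum is therefore at least $-m^2-2L$. Multiply (10) by $\lambda_t$, sum, and apply the second use of (8):

$$\sum\lambda_te_t\geqslant\frac{Nd_m(s,a)}m-\eta\sum\lambda_t-\theta-m^2-2L. \tag{11}$$

*Residuals lower the table.* Group the steps by the chosen entry $x$ and its current value. There are at most $m^2/\eta$ groups. The sum of $\lambda_t(e_t-2\eta)$ over a group is a value taken by $G(x,z)$, so it is at most $\theta+1$. Hence

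$$\sum\lambda_te_t\leqslant2\eta\sum\lambda_t+\frac{m^2}\eta(\theta+1). \tag{12}$$

Combining (9), (11) and (12) gives

$$N\Big(\frac{d_m(s,a)}m-3\eta m\Big)\leqslant\frac{m^2}\eta(\theta+1)+\theta+m^2+2L\leqslant51\,m^8L .$$

By (3), we have $3\eta m=1/(2m^2)\leqslant d_m(s,a)/(2m)$ and $d(s,a)\leqslant2d_m(s,a)$. Thus $Nd(s,a)\leqslant204\,m^9L$. Summing over the at most $SA\leqslant m$ pairs proves the lemma. □

### 5.2 Regret analysis

Fix an episode. Call a candidate $c$ *reliable* if the first $v$ steps of each of its runs satisfy, for every $v$,

$$\Big|\sum(\rho^\star-r_t)\Big|\leqslant\beta_c+\sigma_cv .$$

**Lemma 2.** *(i) A reliable candidate is never discarded, and its index is always at least $\rho^\star-3\sigma_c+\omega_c$.*

*(ii) Suppose a run of any candidate $c$ starts with $I_c\geqslant\rho^\star-\epsilon$, where $\epsilon\geqslant0$. Then its first $v$ steps have regret at most $6\beta_c+(\epsilon+\omega_c)v$.*

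*Proof.* A first run starts with infinite index, is not tested, and has regret at most $1\leqslant\beta_c$. Now suppose the last completed run of $c$ had length $\ell$, so that $v\leqslant2\ell$ in its next run.

(i) Reliability gives $|\widehat r_c-\rho^\star|\leqslant\beta_c/\ell+\sigma_c$, which implies the bound on the index. In the next run,

$$\sum(\widehat r_c-r_t)\leqslant v(\beta_c/\ell+\sigma_c)+\beta_c+\sigma_cv\leqslant3\beta_c+2\sigma_cv,$$

so (5) does not occur.

(ii) The run was not stopped before step $v$, so $\sum(\widehat r_c-r_t)\leqslant3\beta_c+2\sigma_cv+1$. The assumption on the index gives

$$v(\rho^\star-\widehat r_c)\leqslant2\beta_c-2\sigma_cv+(\epsilon+\omega_c)v.$$

Add the two inequalities and use $\beta_c\geqslant1$. □

Each candidate has at most $1+\log_2n\leqslant2L$ runs, and $q$ takes at most $2L$ values. Grouping the indices $i$ between consecutive powers of 2 shows that $\sum_iw_i\leqslant\pi^2/12<1$. Therefore

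$$\sum_{\text{runs of challengers}}6\beta_c\leqslant24L^2\sum_i\frac{w_ib}{48L^2}\leqslant\frac b2. \tag{13}$$

**Good episodes.** Call the episode *good* if the following three statements hold.

- **(G1)** On every interval of $v$ steps in the episode, $\big|\sum(\rho^\star-r_t-d(s_t,a_t))\big|\leqslant5D\sqrt{Lv}$.
- **(G2)** For every $v$, the first $v$ steps of each run of UCRL2 on $\phi_j$ have regret at most $90DS\sqrt{ALv}$.
- **(G3)** If $m\geqslant\kappa$, the leader satisfies the conclusion of Lemma 1.

On a fixed interval, the Azuma–Hoeffding inequality gives $|\sum\xi_t|\leqslant2D\sqrt{3Lv}$ except with probability $2e^{-6L}$. By (2) and a union bound, (G1) fails with probability at most $2n^2e^{-6L}$.

For (G2), apply (4) conditionally on the history at the start of the run, viewing a stopped run as the beginning of an unstopped one. We have $\log(v/\delta')\leqslant7L$ and $34\sqrt7<90$, and the case $v=1$ is trivial. There are at most $n$ runs and $n$ lengths, so (G2) fails with probability at most $n^2e^{-6L}$.

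Together with Lemma 1, this gives

$$\Pr(\text{the episode is not good})\leqslant3n^2e^{-6L}+2e^{-5L}\leqslant\frac{\delta}{81n^4}. \tag{14}$$

#### 5.2.1 Regret in good episodes with $t_0\geqslant t_\star$

Call an episode *late* if $t_0\geqslant t_\star$. The first condition in (6), at $t=n$, gives $b\geqslant420\kappa^{10}L$. Hence $m\geqslant\kappa$ and $210\,m^{10}L\leqslant b/2$. The second condition, at $t=t_0$, gives $Lt_0\geqslant8D^2b^2$.

By (G1) and (G3), the first $v$ steps of a run of the leader satisfy

$$\Big|\sum(\rho^\star-r_t)\Big|\leqslant\frac b2+5D\sqrt{Lv}\leqslant b+\frac{2L\sqrt{t_0v}}b\leqslant b+\frac{L(t_0+v)}b .$$

So the leader is reliable, and by Lemma 2(i) its index is always at least $\rho^\star$. Every run therefore starts with an index of at least $\rho^\star$. By Lemma 2(ii) and (13), the challengers have total regret at most $b/2$.

For the leader we sum (2) over its steps. The gaps contribute at most $204\,m^{10}L$. The terms in $u$ contribute at most $D\leqslant m$ for each of at most $2L$ runs. Together these are at most $b/2$. Thus every initial part of a good late episode has regret at most

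$$b+\sum_{t:\ \text{the leader acts}}\xi_t, \tag{15}$$

where the sum is over that part.

#### 5.2.2 Regret in arbitrary good episodes

Put $\beta:=w_jb/(48L^2)$, $C:=90DS\sqrt{AL}$ and $\sigma:=C^2/(4\beta)$. Then $C\sqrt v\leqslant\beta+\sigma v$ for all $v$.

If $\sigma\geqslant1$, each step trivially has regret at most $\sigma$. Otherwise $\beta>C^2/4\geqslant1$, so the challengers using $\phi_j$ take part. Since $\sigma\geqslant1/b\geqslant1/n$, one of them has slack in $[\sigma,2\sigma]$. It is reliable: (G2) bounds its regret from above, and (G1) with $d\geqslant0$ bounds it from below. By Lemma 2(i), every run then starts with an index of at least $\rho^\star-6\sigma$.

Using Lemma 2(ii) and (13) in the second case, we find in both cases that the steps $t_0,\ldots,t_1$ of the episode have regret at most

$$\Big(6\sigma+\frac{3L}b\Big)t_1+\frac b2+12L\Big(b+\frac{Lt_0}b\Big)=O\Big(\frac{D^2S^2AL^3}{w_j}\Big(\frac{t_1}b+b\Big)\Big), \tag{16}$$

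with an absolute implied constant.

### 5.3 Summary

Different episodes have different last steps $n$. By (14), all episodes are good with probability at least $1-\delta/2$. Since $b$ doubles with $k$,

$$\sum_{\text{episodes begun by time }T}b\leqslant B(T). \tag{17}$$

**Part (a).** Every step $t$ of an episode that is not late satisfies $B(t)<2B(t_\star)$. These episodes therefore contribute regret at most $T_0$.

Let $M_T$ be the sum of $\xi_t$ over the steps $t\leqslant T$ of late episodes at which the leader acts. This is a martingale. If all episodes are good, (15) and (17) give

$$\Delta(\phi_j,T)\leqslant B(T)+T_0+M_T .$$

By the Azuma–Hoeffding inequality, $M_T\leqslant D\sqrt{2T\log(2/\delta)}$ with probability at least $1-\delta/2$. This proves the high-probability bound.

A late episode has $D\leqslant m\leqslant n$. If it is not good, it contributes at most $n(D+2)\leqslant3n^2$ to $\Delta(\phi_j,T)-M_T$. Since $\mathbb EM_T=0$, (14) yields

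$$\mathbb E\Delta(\phi_j,T)\leqslant B(T)+T_0+\sum_{n\geqslant1}\frac{3n^2\delta}{81n^4}\leqslant B(T)+T_0+1 .$$

**Part (b).** Apply (16) with $t_1=\min\{n,T\}$ to each episode begun by time $T$.

For large $t_0$, the monotonicity of $B(t)/\log t$ gives $B(t_0^2)\geqslant2B(t_0)$, so $n<t_0^2$. Hence $L\leqslant c_B\log(3T/\delta)$ in all these episodes.

The function $t/B(t)^2$ is positive and eventually nondecreasing, so $t/B(t)^2\leqslant c_BT/B(T)^2$ for all $t\leqslant T$. Using this at $t=t_1$ and at $t=1$, we get

$$\frac{t_1}b+b\leqslant b\Big(\frac{16\,t_1}{B(t_1)^2}+1\Big)\leqslant c_B\,b\,\frac T{B(T)^2}.$$

Summing (16) with the help of (17) proves (b) on the event that all episodes are good. By (14), the episodes that are not good add at most $\sum_n\delta/(81n^3)\leqslant1$ to the expectation, which is absorbed in $c_B$. □

## 6 Outlook

Theorems 1 and 2 locate the limit on the growth of the regret just above $\log T$. They also determine the trade-off with the worst case up to a factor $\log^3T$, and it would be interesting to close this gap. We have not optimized the other parameters, and do not claim that the exponent of $\kappa$ in (6) or the factor $D^2S^2A$ is tight. Finally, our algorithm needs a sufficiently regular budget fixed in advance. One may ask which assumptions on $\Phi$ would make it unnecessary to choose between a nearly logarithmic rate and a square-root worst-case bound.
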